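# Trading bits for beams: Broadband imaging with one-bit aperture codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadband antenna array can image a scene from a few linear combinations of its elements, called beams, with the same combinations used at all $K$ wavelengths. Srinivasa, Davenport and Romberg gave conditions under which such beams lose no information, assuming continuously distributed weights. We study how far this assumption can be weakened in the same noiseless, exact-rank setting. Consider any imaging operator that needs $d$ Gaussian beams. We prove that $(1+o(1))d$ random one-bit beams suffice with high probability if $\log(2K)=o(d)$. For success probability $1/2$, the worst-case number of random one-bit beams lies between $\max\{d,\log_2K\}$ and $1.9(d+\log_2K)+4$. It is asymptotic to the lower bound when either term is negligible compared with the other. A one-bit code designed for the operator needs exactly $d$ beams once $d\ge CK^{3/2}$, where $C$ is an absolute constant. In contrast, for every $d\le\sqrt{2K}-2$ we construct an operator on which all one-bit codes with $d$ beams fail.

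## 1 Introduction

The cost of an imaging array that combines its elements in analog hardware depends on the number of combinations and on the precision of their weights. The simplest weights take two values and are realized by switches or sign inverters. This paper asks how many additional combinations such weights require.

We use the model of Srinivasa, Davenport and Romberg [1]. An array of $M$ elements observes a scene $x$ at $K$ wavelengths, with response $A_kx$ at the $k$th wavelength. An *aperture code* is an $l\times M$ matrix $\phi$, and its rows are *beams*. With a single broadband pulse, the code is the same at all wavelengths, so the data are

$$z_k=\phi A_kx,\qquad k=1,\dots,K.$$

We call the code *lossless* if these data determine every $A_kx$. The main point of [1] is that redundancy across wavelengths allows lossless codes with few beams. If the stacked operator has rank $r$, as few as $r/K$ Gaussian beams can suffice.

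The proofs in [1] show that a determinant is a nonzero polynomial in the weights, so that it does not vanish at a continuously distributed point. Each weight is used $K$ times, and the determinant can have degree $K$ in it. The argument therefore gives no guarantee for alphabets with $K$ or fewer letters. Section 7 of [1] proposes binary codes, in the form of subsampled arrays, and leaves them unanalyzed.

Our main observation is that one random on-off beam is worth, in expected rank, at least a random number of Gaussian beams, and that this number has mean **one**. This holds for every operator. Let $d$ be the number of Gaussian beams that the operator needs. We prove the following.

- Random one-bit codes need only $(1+o(1))d$ beams when $\log(2K)=o(d)$. When $d=o(\log K)$, their worst-case requirement is $(1+o(1))\log_2K$ (Theorem 4.2).
- A one-bit code designed for the operator needs at most $d+O(\sqrt K\log 2K)$ beams, and exactly $d$ when $d\ge CK^{3/2}$ (Theorem 4.3).
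- There are operators with $d=1$ on which every one-bit code needs more than $\frac12\log_2K$ beams. For each $d\le\sqrt{2K}-2$, there is an operator on which a lossless code with $d$ beams cannot contain even one two-valued beam (Theorem 4.4).

For example, take $K=15$, as in the simulations of [1]. For every operator and every array size, our bounds give a lossless on-off code with at most $d+20$ beams.

Like the theorems of [1], these statements concern exact row spaces. They do not bound noise amplification. The upper bounds apply to all operators, while the lower bounds use specially chosen linear families of scenes.

## 2 Related work

The closest work is [1]. The measurement matrix there is block diagonal with one repeated block. Eftekhari, Yap, Rozell and Wakin [2] prove restricted isometry bounds for such matrices with sub-Gaussian entries, including signs. Their conclusion controls norms as well as rank. However, their row counts involve a coherence parameter and logarithmic factors, and are not tied to the Gaussian count $d$. Independent Gaussian blocks are treated in [3].

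In array processing, DeLude, Karnik, Davenport and Romberg [4] design broadband readouts with weights in $\{\pm1,\pm\mathrm i\}$. Rajamäki, Chepuri and Koivunen [5] bound the number of component images needed with quantized phase shifters, and Zhou and Dai [6] design sparse arrays for wideband imaging. We know of no earlier comparison of one-bit and Gaussian beam counts that holds for every broadband operator.

For $K=1$, the basic tool is Odlyzko's bound on the number of cube vertices in a subspace [7]. For general $K$, the Schwartz–Zippel lemma with multiplicities [8] implies that a random binary beam has, on average, at least half the rank of a Gaussian beam. Used in our argument, this would give only $(2+o(1))d$ beams.

To remove the factor of two, we use ideas from the theory of matrix spaces. Flanders [9] and Fortin and Reutenauer [10] show that a space of low-rank matrices has a large common zero block. Finite-field versions appear in work of Haramaty and Shpilka [11], Lampert [12], and Moshkovitz and Zhu [13]. Lemma A.1 is a weighted inequality of this family. Like the argument in [11, 12], it uses kernels, cokernels and sums of two matrices, and we claim no novelty for its unweighted case.

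We transfer that lemma to complex matrices by semistable reduction in the manner of Langton [14], using King's theorem [15] and the Harder–Narasimhan filtration [16]. The designed codes rely on Alon's Combinatorial Nullstellensatz [17].

## 3 Signal model

### 3.1 Lossless codes

Let $A_1,\dots,A_K\in\mathbb C^{M\times N}$, and let $A$ be their vertical stack, of rank $r\ge1$. For a code $\phi$, write $\Phi=I_K\otimes\phi$. The code is lossless exactly when $\operatorname{rank}(\Phi A)=r$. In that case the coded and full minimum-norm least squares reconstructions agree on all noiseless data.

Define

$$\rho_j=\max_{\phi\in\mathbb C^{j\times M}}\operatorname{rank}(\Phi A),\qquad d=\min\{j:\rho_j=r\},$$

with $\rho_0=0$. A nonzero polynomial vanishes only on a null set of real points, so a real Gaussian code attains $\rho_j$ almost surely. We call $d$ the *Gaussian count*. One beam contributes rank at most $K$, and hence

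$$r/K\le d\le M,\qquad r-\rho_j\le K(d-j)_+ . \tag{1}$$

For an alphabet $\mathcal S\subset\mathbb C$, let $l_{\mathcal S}$ be the least number of beams in a lossless code with entries in $\mathcal S$. A *one-bit code* has entries in a two-letter alphabet $\{a,b\}$. A *random one-bit code* has independent, uniform entries in that alphabet.

### 3.2 Linear algebraic interpretation of a beam

For the upper bounds, we associate with a beam $v\in\mathbb C^M$ the matrix

$$B(v)=[A_1^Tv,\dots,A_K^Tv]=\sum_{i=1}^Mv_iB_i .$$

If $\phi$ has rows $v_1,\dots,v_l$, then

$$\operatorname{rank}(\Phi A)=\dim\sum_j\operatorname{im}B(v_j).$$

Every tuple of complex linear maps $B_i:Y\to E$ with $\dim Y=K$ arises in this way. For a subspace $Z\subset Y$, we write $BZ=\sum_iB_iZ$. After some beams have been formed, we may pass to the quotient of $E$ by their images. This gives the *residual operator*, which again has $K$ blocks.

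For the lower bounds, we use the *data space*

$$\mathcal L=\{[A_1x,\dots,A_Kx]:x\in\mathbb C^N\}\subset\mathbb C^{M\times K}.$$

The rank of $\Phi A$ is the rank of the map $X\mapsto\phi X$ on $\mathcal L$. Every subspace of $\mathbb C^{M\times K}$ is the data space of some operator.

Such subspaces also occur in the far-field model of [1], where the $KM$ array outputs are Fourier samples at distinct frequencies. Distinct exponentials are linearly independent on every open set. Thus any $\mathcal L$ is produced by a suitable linear family of complex scenes within any given range interval of positive length.

## 4 Signal recovery from one-bit coded measurements

### 4.1 Random codes

Let $\xi$ be the nonnegative integer random variable with

$$\mathbb P(\xi\ge j)=\frac1{j(j+1)},\qquad j\ge1 .$$

Then $\mathbb P(\xi=0)=1/2$ and $\mathbb E\xi=1$. Let $\Xi_l$ be the sum of $l$ independent copies of $\xi$.

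**Theorem 4.1.** *Let $\phi$ be either a random $\{0,1\}$ code with $l$ beams, or a random one-bit code over any two-letter alphabet with $l+1$ beams. For every operator,*

$$\mathbb E\operatorname{rank}(\Phi A)\ \ge\ \mathbb E\,\rho_{\Xi_l}.$$

The proof is in Appendix A. Informally, a binary beam may be useless half of the time, but this happens only when few Gaussian beams would have exhausted the available information anyway. Since $\Xi_l/l\to1$, the two kinds of beam have the same long-run value.

Fix a two-letter alphabet. Let $L(d,K)$ be the least $l$ such that, for each operator with $K$ blocks and Gaussian count $d$, a random one-bit code with $l$ beams is lossless with probability at least $1/2$.

**Theorem 4.2.**

*(a) Let $0<\delta<1$, $\varepsilon>0$ and $\Lambda=\ln(2Kd/\delta)$. For any operator with $K$ blocks and Gaussian count $d$, a random one-bit code is lossless with probability at least $1-\delta$ if its number of beams is at least either*

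$$(1+\varepsilon)d+C_\varepsilon\ln(2K/\delta)\qquad\text{or}\qquad d+4\sqrt{d\Lambda\ln(2d)}+3\Lambda+1 .$$

*Here $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) For all $d,K\ge1$,*

$$\max\{d,\log_2K\}\le L(d,K)\le1.9(d+\log_2K)+4 .$$

*Moreover, $L(d,K)/\max\{d,\log_2K\}\to1$ as $d/\log(2K)$ tends to $0$ or to $\infty$.*

*Proof.* For $0<z<1$, we have $\mathbb Ez^\xi=1-(1-z)\sum_{j\ge1}z^{j-1}/(j(j+1))$. Summing the series at $z=1/(1+s)$ gives

$$G(s):=\mathbb E(1+s)^{-\xi}=1-s+s^2\ln(1+1/s),\qquad s>0 .$$

Every integer $n$ satisfies $n_+\le(1+s)^n/s$. For a code as in Theorem 4.1, Markov's inequality and (1) therefore give

$$\mathbb P(\text{not lossless})\le\mathbb E(r-\rho_{\Xi_l})\le K\,\mathbb E(d-\Xi_l)_+\le\frac Ks(1+s)^dG(s)^l. \tag{2}$$

So $l+1$ beams fail with probability at most $\delta$ whenever

$$l\ge\frac{d\ln(1+s)+\ln(K/(s\delta))}{\ln(1/G(s))}. \tag{3}$$

The coefficient of $d$ in (3) tends to $1$ as $s\to0$. Fixing a small $s$ proves the first bound in (a), and gives $\limsup L/d\le1$ as $d/\log(2K)\to\infty$. Similarly, $G(s)\to1/2$ as $s\to\infty$, which gives $\limsup L/\log_2K\le1$ as $d/\log(2K)\to0$.

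At $s=1$ we have $G=\ln2$, and the right side of (3) is at most

$$1.9\,\bigl(d+\log_2(K/\delta)\bigr). \tag{4}$$

Taking $\delta=1/2$ proves the upper bound in (b).

For the second bound in (a), put $\eta=\sqrt{\Lambda\ln(2d)/d}$. If $\eta>1/2$, then (4) is at most $d+4\eta d+3\Lambda$. Otherwise take $s=\eta/\ln(2d)\ge d^{-1/2}$. Then $\ln(1+1/s)\le\ln(2d)$, so

$$\ln(1/G(s))\ge1-G(s)\ge s(1-\eta).$$

The numerator in (3) is at most $ds+\Lambda=ds(1+\eta)$. The ratio is thus at most $d(1+\eta)/(1-\eta)\le d+4\eta d$.

It remains to prove the lower bound. By definition, $L\ge d$. Divide an array into $K$ groups of $d+1$ elements. Let $\mathcal L$ consist of all matrices whose $k$th column is supported on group $k$ and sums to zero. The columns range independently over $d$-dimensional spaces, so the Gaussian count is $d$.

A code fails if the first two elements of some group receive the same column of weights. A random one-bit code with $l$ beams therefore succeeds with probability at most $(1-2^{-l})^K$. This is less than $1/2$ when $2^l\le K$. ∎

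Every bound on the Gaussian count proved in [1] thus carries over to switches and sign inverters, with the overhead in part (a). No further condition on the operator has to be checked.

### 4.2 Designed codes

If the code may depend on the operator, the overhead is bounded in terms of $K$ alone, and it vanishes when $d$ is large.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal S$ have $q\ge2$ letters, and put $t=\lfloor(K-1)/(q-1)\rfloor$. For every operator with $K$ blocks and Gaussian count $d$:*

*(a) Some lossless code with $d$ beams has all but at most $t$ of its beams in $\mathcal S^M$. Moreover,*

$$l_{\mathcal S}\le d+C\sqrt t\,\ln(2K).$$

*(b) If $d\ge CK^{3/2}$, then $l_{\mathcal S}=d$.*

The proof is in Appendix B. It rounds the beams one at a time. The determinant governing one beam does not change when other beams are added to it. With enough other beams, this invariance forces the determinant to contain a monomial of low degree in every weight.

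The example in the introduction follows from (a). For $K=15$ and $\mathcal S=\{0,1\}$, the residual operator after rounding has Gaussian count $d'\le14$. By (2) with $s=1$, a further $d'+20$ random beams fail with probability at most $15\cdot2^{d'}(\ln2)^{d'+20}<1$.

### 4.3 Lower bounds for arbitrary codes

The next theorem shows that design cannot always remove the overhead. It also limits possible improvements of Theorem 4.1.

**Theorem 4.4.**

*(a) For all $d,K\ge1$ and $q\ge2$, some real operator with $K$ blocks and Gaussian count $d$ has $l_{\mathcal S}>\frac12\log_qK$ for every $q$-letter alphabet $\mathcal S$.*

*(b) Let $d\ge1$ and $K\ge\binom{d+2}2+1$, which holds if $d\le\sqrt{2K}-2$. There is a real operator with $K$ blocks and Gaussian count $d$ for which every beam of every lossless $d$-beam code has at least three distinct weights. If $K=\binom{d+2}2+1$, the operator has rank $dK$.*

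*(c) Suppose a nonnegative integer random variable $\zeta$ satisfies $\mathbb E\operatorname{rank}B(u)\ge\mathbb E\rho_\zeta$ for every operator, where $u$ is uniform on $\{0,1\}^M$. Then $\mathbb P(\zeta=0)\ge1/2$ and $\mathbb E\zeta\le1$. If $\mathbb E\zeta=1$, then $\zeta$ has infinite variance.*

*Proof.* (a) Put $l=\lfloor\frac12\log_qK\rfloor$ and take $q^l+1$ elements. They form at most $q^{2l}\le K$ pairs. Give each pair $\{i,j\}$ its own wavelength, and let the corresponding data column be an arbitrary multiple of $\mathbf e_i-\mathbf e_j$. Unused columns are zero. Using $d-1$ further elements, enlarge one of these lines to a $d$-dimensional space.

The Gaussian count is $d$. Any code over $\mathcal S$ with $l$ beams has two equal columns among its first $q^l+1$, so it is not lossless.

(b) For $M\ge2$ and $K=M+1$, consider the data space

$$\mathcal L_M=\bigl\{[\,\Omega+D,\ D\mathbf 1\,]:\ \Omega^T=-\Omega,\ D\text{ diagonal},\ \operatorname{tr}D=0\bigr\},$$

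where $\Omega$ and $D$ are $M\times M$. If $v\in\{a,b\}^M$ and $X\in\mathcal L_M$, then

$$v^TX\begin{bmatrix}v\\-(a+b)\end{bmatrix}=\sum_iD_{ii}\bigl(v_i^2-(a+b)v_i\bigr)=-ab\operatorname{tr}D=0 .$$

For $v\ne0$, this is a nontrivial relation among the $K$ outputs of the beam. Hence every beam with at most two distinct weights contributes rank at most $K-1$.

We next compute the generic ranks. Let $\phi$ have $j\le M$ independent rows, and columns $x_1,\dots,x_M\in\mathbb C^j$. A pair $(P,c)\in\mathbb C^{j\times M}\times\mathbb C^j$ annihilates $\phi\mathcal L_M$ exactly when

$$\operatorname{tr}\bigl(P^T\phi(\Omega+D)\bigr)+c^T\phi D\mathbf 1=0$$

for all admissible $\Omega,D$.

The condition on $\Omega$ says that $P^T\phi$ is symmetric. Since $\phi$ has a right inverse, this means $P=Q\phi$ for a unique symmetric $Q$. The condition on $D$ then says that $x_i^TQx_i+c^Tx_i$ does not depend on $i$.

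The annihilator is therefore isomorphic to the space of polynomials of degree at most two in $j$ variables that vanish at all the $x_i$. Each generic point lowers the dimension of this space by one, until the space is zero. Thus

$$\rho_j\ge jK-\left(\binom{j+2}2-M\right)_+ , \tag{5}$$

with equality for $j\le M$. The right side decreases for $j\ge M$, so (5) holds for all $j\ge0$.

Now take $M=\binom{d+2}2$, so that $\rho_d=dK$. Choose a real code attaining this rank, and a $dK$-dimensional subspace of $\mathcal L_M$, with a real basis, on which that code is injective. This subspace has Gaussian count $d$. A code with $d$ beams, one of which has at most two distinct weights, has rank at most $dK-1$ on it. For larger $K$, append zero blocks.

(c) The operator with $M=K=1$ and $A_1=1$ gives $\mathbb P(\zeta\ge1)\le1/2$. The space $\mathcal L_M$ gives $\mathbb E\rho_\zeta\le K-1$. For each fixed $j$, we have $\rho_j/K=j$ once $M$ is large, so Fatou's lemma yields $\mathbb E\zeta\le1$.

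Suppose $\mathbb E\zeta=1$ and $\mathbb E\zeta^2<\infty$. Then (5) gives $\mathbb E\bigl(\binom{\zeta+2}2-M\bigr)_+\ge1$ for every $M\ge2$. This contradicts dominated convergence. ∎

When $K=\binom{d+2}2+1$, Gaussian codes attain the ideal count $r/K$ of [1] on the operator in (b), and no one-bit code does. The exact guarantee of [1] is therefore false for one-bit weights, however they are chosen. Part (a) and Theorem 4.2 also show that the worst-case count for the best one-bit code is $\Theta(d+\log K)$.

## 5 Extensions to other aperture codes

### 5.1 General random weights

The asymptotic guarantee extends to other distributions, including uniformly random phase shifters of any resolution.

**Theorem 5.1.** *Suppose the entries of $\phi$ are independent, and none takes any single value with probability greater than $1/2$. Let $\varepsilon>0$ and $0<\delta<1$. For any operator with $K$ blocks and Gaussian count $d$, the code is lossless with probability at least $1-\delta$ if*

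$$l\ge(1+\varepsilon)d+C'_\varepsilon\ln(2K/\delta),$$

*where $C'_\varepsilon$ depends only on $\varepsilon$.*

The proof is in Appendix C.

### 5.2 Subsampled arrays

A subsampled array is an on-off code with one active element per beam. Our guarantees do not extend to this special case.

Take $M=N=dK$ and $A_k=\operatorname{diag}(z_1^{k-1},\dots,z_M^{k-1})$, with distinct nonzero $z_i$. Each element sees only its own scene coordinate, so subsampling requires all $dK$ elements. On the other hand, summing $d$ disjoint groups of $K$ elements gives $d$ invertible Vandermonde systems. Thus $d$ on-off beams suffice, and the Gaussian count is $d$.

Subsampling can therefore lose a factor of $K$. It never loses more, because a row basis of $A$ involves at most $r\le dK$ elements.

## 6 Conclusion

For exact, noiseless imaging, one-bit weights achieve asymptotically the same beam count as Gaussian weights whenever $\log(2K)=o(d)$. In the worst case they require order $\log K$ beams, even if a single Gaussian beam suffices.

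Several gaps remain. The value of $d$ beyond which designed one-bit codes always match the Gaussian count lies between orders $\sqrt K$ and $K^{3/2}$. We have not determined the leading constant of $L(d,K)$ when $d$ and $\log K$ are comparable, or whether the square-root overheads are necessary. Conditioning would need other methods, since reduction modulo 2 does not control singular values.

## Appendix A. Proof of Theorem 4.1

We first work in characteristic two, where binary beams are closed under addition. We then transfer the estimate to complex operators. All spaces are finite-dimensional.

**Lemma A.1.** *Let $B_1,\dots,B_M:Y\to E$ be linear maps over a field of characteristic two, and let $\mu>0$. With $u$ uniform on $\mathbb F_2^M$, put*

$$\bar r(B)=\mathbb E\operatorname{rank}B(u),\qquad c(B)=\min_{Z\subset Y}\bigl(\mu\operatorname{codim}Z+\dim BZ\bigr),$$

*where $Z$ ranges over subspaces. Then $c(B)\le(1+\mu)\bar r(B)$.*

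*Proof.* Fix $n\ge1$. Let $\Theta$ be the supremum of $c(B)/\bar r(B)$ over nonzero $M$-tuples with $\dim Y\le n$. It is finite, since $c(B)\le\mu n$ and $\bar r(B)\ge2^{-M}$. Zero tuples have $c=\bar r=0$, so they also satisfy $c\le\Theta\bar r$.

For $v\in\mathbb F_2^M$, let $B'_v$ be the tuple restricted to $\ker B(v)$. Let $B''_v$ be the tuple followed by the quotient map $E\to E/\operatorname{im}B(v)$. Using a minimizing subspace for each of these tuples as a candidate for $B$, we obtain

$$c(B)\le\mu\operatorname{rank}B(v)+c(B'_v),\qquad c(B)\le\operatorname{rank}B(v)+c(B''_v).$$

Add these inequalities and average over $v$. For independent uniform $u,v$,

$$2c(B)\le(1+\mu)\bar r(B)+\Theta\,\mathbb E\bigl[\operatorname{rank}B'_v(u)+\operatorname{rank}B''_v(u)\bigr]. \tag{6}$$

The pair $(u,u+v)$ has the same law as $(u,v)$, so we may replace $B'_v(u)$ by $B'_{u+v}(u)$ in (6). On $\ker B(u+v)$, the maps $B(u)$ and $B(v)$ agree. Consequently,

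$$\operatorname{rank}B'_{u+v}(u)\le\dim\bigl(\operatorname{im}B(u)\cap\operatorname{im}B(v)\bigr)=\operatorname{rank}B(u)-\operatorname{rank}B''_v(u).$$

The expectation in (6) is thus at most $\bar r(B)$. Dividing by $\bar r(B)$ and taking the supremum gives $2\Theta\le1+\mu+\Theta$. ∎

A tuple $B_i:Y\to E$ with $Y\ne0$ is *semistable of slope* $\mu=\dim E/\dim Y$ if $\dim BZ\ge\mu\dim Z$ for all subspaces $Z\subset Y$. We use the following case of King's theorem [15, Proposition 3.1].

> If a tuple $B$ of complex $p\times k$ matrices is semistable, with $p,k\ge1$, then there are an integer $n\ge1$ and a polynomial $F$ on such tuples with $F(B)\ne0$ and
> $$F(gXh)=(\det g)^{nk}(\det h)^{np}F(X)$$
> for all tuples $X$, all $g\in GL_p(\mathbb C)$ and all $h\in GL_k(\mathbb C)$.

**Lemma A.2.** *If a complex tuple $B_i:Y\to E$ is semistable of slope $\mu$, and $u$ is uniform on $\{0,1\}^M$, then*

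$$\mathbb E\operatorname{rank}B(u)\ge\frac{\mu}{1+\mu}\dim Y .$$

*Proof.* We may assume $\mu>0$. Write the $B_i$ as $p\times k$ matrices, and take $F$ from King's theorem.

Let $\mathbb K\subset\mathbb C$ be the field generated by the entries of the $B_i$ and the coefficients of $F$. It is a finite extension of a purely transcendental extension of $\mathbb Q$ of finite transcendence degree. Extend the $2$-adic valuation to the transcendental extension by assigning to each polynomial the least valuation of its coefficients. Then extend it to $\mathbb K$. The resulting valuation $\nu$ is discrete, because the last extension is finite.

Let $\mathcal O$ be its valuation ring and $\pi$ a uniformizer, with $\nu(\pi)=1$. The residue field $\mathcal O/\pi\mathcal O$ has characteristic two. Scale $F$ so that its coefficients lie in $\mathcal O$.

Consider the tuples $X=gBh$ with entries in $\mathcal O$, where $g,h$ are invertible over $\mathbb K$. Such tuples exist, and for each of them $\nu(F(X))$ is a nonnegative integer. Choose $X$ minimizing this integer. We claim that its reduction $\bar X$ modulo $\pi$ is semistable over the residue field.

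Otherwise, some subspace $Z$ of dimension $z$ has $\dim\bar XZ=z'$ with $kz'<pz$. Invertible matrices over the residue field lift to invertible matrices over $\mathcal O$, and these do not change $\nu(F(X))$. We may therefore assume that the lower left $(p-z')\times z$ block of every $X_i$ is divisible by $\pi$.

Multiply the first $z'$ rows by $\pi$ and the first $z$ columns by $\pi^{-1}$. All entries remain in $\mathcal O$, while $\nu(F(X))$ changes by $n(kz'-pz)<0$. This contradicts minimality and proves the claim.

Semistability gives $c(\bar X)\ge\mu k$. Reduction cannot increase rank, so for every binary $u$,

$$\operatorname{rank}B(u)=\operatorname{rank}X(u)\ge\operatorname{rank}\bar X(u\bmod2).$$

Lemma A.1 completes the proof. ∎

**Lemma A.3.** *Every complex tuple satisfies $\mathbb E\operatorname{rank}B(u)\ge\mathbb E\rho_\xi$, where $u$ is uniform on $\{0,1\}^M$.*

*Proof.* Set $Z_0=0$. While $Z_{i-1}\ne Y$, choose $Z_i\supsetneq Z_{i-1}$ to minimize

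$$\mu_i=\frac{\dim BZ_i-\dim BZ_{i-1}}{k_i},\qquad k_i=\dim Z_i-\dim Z_{i-1}.$$

By minimality, the induced tuple $Z_i/Z_{i-1}\to BZ_i/BZ_{i-1}$ is semistable of slope $\mu_i$. Also $\mu_i\le\mu_{i+1}$, since otherwise $Z_{i+1}$ would have been a better choice at step $i$.

In bases adapted to these filtrations, $B(u)$ is block triangular, with the induced maps on the diagonal. Its rank is at least the sum of their ranks. By Lemma A.2,

$$\mathbb E\operatorname{rank}B(u)\ge\sum_ik_i\frac{\mu_i}{1+\mu_i}. \tag{7}$$

For any subspace $Z$, the images of $j$ beams span a space of dimension at most $\dim BZ+j\operatorname{codim}Z$. Take $Z=Z_s$, where $s$ is the number of slopes not exceeding $j$. This gives

$$\rho_j\le\sum_ik_i\min\{j,\mu_i\}. \tag{8}$$

At nonnegative integers $\mu$, we have $\mathbb E\min\{\xi,\mu\}=\mu/(1+\mu)$. The left side is linear between consecutive integers and the right side is concave. Hence $\mathbb E\min\{\xi,\mu\}\le\mu/(1+\mu)$ for all $\mu\ge0$. Average (8) over $j=\xi$ and compare with (7). ∎

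**Proof of Theorem 4.1.** We replace beams one at a time, as in Lindeberg's method. Let $R(i,j)$ be the expected rank obtained from $i$ random $\{0,1\}$ beams and $j$ Gaussian beams, all independent.

Condition on $i-1$ binary beams and the $j$ Gaussian beams, and apply Lemma A.3 to the residual operator. Its $n$th generic rank is almost surely the rank added by $n$ further Gaussian beams. Therefore

$$R(i,j)\ge\mathbb E\,R(i-1,j+\xi).$$

Iteration gives $R(l,0)\ge\mathbb E\,R(0,\Xi_l)=\mathbb E\rho_{\Xi_l}$.

For a general two-letter alphabet, condition on the first beam $v_0$. The other beams have the form $v_0+Du_j$, where $D$ is a fixed invertible diagonal matrix and the $u_j$ are independent and uniform on $\{0,1\}^M$. The span of the beams contains all the $Du_j$. Apply the binary case to the tuple $(D_{ii}B_i)$, which has the same generic ranks as $B$. ∎

## Appendix B. Proof of Theorem 4.3

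We take $E=BY$. For a subspace $U\subset\mathbb C^M$, put $E_U=\sum_{u\in U}\operatorname{im}B(u)$. Call $U$ *$s$-free* if its projection to $\mathbb C^T$ is surjective for every set $T$ of at most $s$ coordinates.

We use the Combinatorial Nullstellensatz [17, Theorem 1.2]. It states that if a polynomial of total degree $|\alpha|$ has a nonzero coefficient at $v^\alpha$, then it does not vanish identically on any product set whose $i$th factor has more than $\alpha_i$ elements for every $i$.

**Lemma B.1.** *Suppose $E_U+\operatorname{im}B(w)=E$ for some $w$. Let $H$ be a set of coordinates, and suppose $U$ is $(|H|+t)$-free. Then every $v^0\in\mathcal S^M$ can be changed in at most $K$ coordinates, all outside $H$, to a vector $v\in\mathcal S^M$ with $E_U+\operatorname{im}B(v)=E$.*

*Proof.* Let $p=\dim(E/E_U)\le K$. We may assume $p\ge1$. Choose a $p\times p$ minor $f(v)$ of $B(v)$ modulo $E_U$ with $f(w)\ne0$. It is homogeneous of degree $p$, and $f(v+u)=f(v)$ for all $u\in U$.

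Set $\kappa_i=0$ for $i\in H$ and $\kappa_i=q-1$ otherwise. Among multi-indices with $|\alpha|=p$ and $\partial^\alpha f\ne0$, choose one minimizing the excess $\sum_i(\alpha_i-\kappa_i)_+$.

Suppose $\alpha_i>\kappa_i$ for some $i$, and let $T=\{j:\alpha_j\ge\kappa_j\}$. Then $(q-1)|T\setminus H|+1\le p$, so $|T|\le|H|+t$. There is thus a vector $u\in U$ with $u_i=1$ that vanishes on $T\setminus\{i\}$. Applying $\partial^{\alpha-\mathbf e_i}$ to the identity $\sum_ju_j\partial_jf=0$ gives

$$\partial^\alpha f=-\sum_{j\notin T}u_j\,\partial^{\alpha-\mathbf e_i+\mathbf e_j}f .$$

Some derivative on the right is nonzero. Its multi-index has smaller excess, which is a contradiction.

Hence $\alpha_i\le\kappa_i$ for all $i$. In particular, the support of $\alpha$ avoids $H$, and it has at most $K$ elements. Fix all other coordinates at their values in $v^0$. By homogeneity, the coefficient of $v^\alpha$ is unchanged. The Nullstellensatz supplies values in $\mathcal S$ for the remaining coordinates with $f(v)\ne0$. ∎

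**The rounding step.** Suppose $v_1,\dots,v_{j-1}\in\mathcal S^M$ can be completed to a lossless code by complex beams $w_j,\dots,w_d$. This holds for $j=1$. The completions form a nonempty Zariski open set. Since $d\le M$, we can choose one in which all maximal minors of the matrix with rows $w_{j+1},\dots,w_d$ are nonzero. Then

$$U_j=\operatorname{span}(v_1,\dots,v_{j-1},w_{j+1},\dots,w_d)$$

is $(d-j)$-free. Whenever $U_j$ is $(|H|+t)$-free, Lemma B.1 replaces $w_j$ by some $v_j\in\mathcal S^M$ while keeping the code lossless.

**Proof of (a).** Perform the rounding step with $H=\emptyset$ for all $j\le d-t$. This proves the first claim. The residual operator of the rounded beams is either zero or has Gaussian count at most $\min\{d,t\}$. In the latter case, apply the second bound of Theorem 4.2(a), with $\delta=1/2$ and any two letters of $\mathcal S$. Here $1\le t\le K$ and $\Lambda\le2\ln(2K)$, so the overhead is $O(\sqrt t\ln(2K))$. ∎

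For part (b), we arrange for the first rounded beams to be $K$-free by themselves. They then allow all remaining beams to be rounded. We need a standard estimate.

**Lemma B.2.** *There is an absolute constant $C_1\ge10$ such that, if $n\ge C_1K\ln(2M)$, some $\Delta\in\{\pm1\}^{n\times M}$ satisfies $\|\Delta z\|_1\ge\frac n2\|z\|_2$ for every real $z$ with at most $K$ nonzero entries.*

*Proof.* Take independent uniform signs, and denote the rows by $\Delta_i$. For a unit vector $z$, the variable $\langle\Delta_i,z\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E\|\Delta z\|_1\ge n/\sqrt3$.

Take suprema over $K$-sparse unit vectors. Symmetrization and the Rademacher contraction inequality [18, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give

$$\mathbb E\sup_z\bigl|\|\Delta z\|_1-\mathbb E\|\Delta z\|_1\bigr|\le4\,\mathbb E\sup_z\Bigl|\Bigl\langle\sum_i\Delta_i,z\Bigr\rangle\Bigr|\le4\sqrt K\,\mathbb E\Bigl\|\sum_i\Delta_i\Bigr\|_\infty\le4\sqrt{2nK\ln(2M)} .$$

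For large $C_1$ this is at most $n/20$. Since $1/\sqrt3-1/20>1/2$, some realization has the required property. ∎

**Proof of (b).** It suffices to treat $\mathcal S=\{a,b\}$, for which $t=K-1$.

We first reduce to $M\le dK+1$. Some $r\times r$ minor of $\Phi A$ is a nonzero polynomial of degree $r\le dK$ in the entries of a $d$-beam code. Any one of its monomials involves a set $T$ of at most $dK$ array elements. Hence some lossless $d$-beam code is supported on $T$.

Replace all elements outside $T$ by a single element with map $\sum_{i\notin T}B_i$. Codes over $\mathcal S$ for the new tuple give codes over $\mathcal S$ for the original one by repeating a column. The rank and the Gaussian count are unchanged.

Put $n=\lceil C_1K\ln(2M)\rceil$. We have $M\le2d^2$ and $K\le(d/C)^{2/3}$. For a sufficiently large absolute constant $C$, it follows that

$$2n+13K^{3/2}\le d. \tag{9}$$

Take $\Delta$ from Lemma B.2, and define target beams $v^0_1,\dots,v^0_{2n}\in\{a,b\}^M$ by

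$$v^0_{2i-1}-v^0_{2i}=(a-b)\Delta_i .$$

Set $\gamma=\lfloor n/(3\sqrt K)\rfloor\ge n/(6\sqrt K)$. For $j=1,\dots,2n$, perform the rounding step with target $v^0_j$. At each step, let $H$ be the set of coordinates that have already been changed $\gamma$ times. At most $K$ changes occur per step, so

$$|H|\le2nK/\gamma\le12K^{3/2}.$$

By (9), $|H|+t\le d-j$, and each step is permitted.

Let $\Delta'$ be the real matrix with rows $(v_{2i-1}-v_{2i})/(a-b)$. Each coordinate was changed at most $\gamma$ times, so every column of $\Delta'-\Delta$ has $\ell_1$ norm at most $\gamma$. For a nonzero real $K$-sparse vector $z$,

$$\|\Delta'z\|_1\ge\tfrac n2\|z\|_2-\gamma\|z\|_1\ge\bigl(\tfrac n2-\gamma\sqrt K\bigr)\|z\|_2>0 .$$

Any $K$ or fewer columns of $\Delta'$ are therefore independent over $\mathbb R$, and hence over $\mathbb C$. Thus $\operatorname{span}(v_1,\dots,v_{2n})$ is $K$-free, and so is every later $U_j$. All remaining beams can be rounded with $H=\emptyset$. ∎

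## Appendix C. Proof of Theorem 5.1

A distribution with no atom heavier than $1/2$ is a mixture of uniform distributions on pairs of distinct points. To see this, identify $\mathbb C$ with $\mathbb R$ by a Borel bijection, and pair the quantiles at $\tau$ and $\tau+1/2$, with $\tau$ uniform on $(0,1/2)$. The two quantiles differ almost surely. For a one-beam estimate, we may therefore condition on these pairs and assume that $v$ is uniform on a product of two-point sets.

Let $B$ be semistable of slope $\mu$, with domain of dimension $k$. Let $v'$ be an independent copy of $v$, and put

$$x=\mathbb E\operatorname{rank}B(v),\qquad y=\mathbb E\operatorname{rank}B(v-v').$$

Given $v'$, we have $v=v'+Du$, with $D$ invertible and diagonal and $u$ uniform on $\{0,1\}^M$. The tuple $(B(v'),D_{11}B_1,\dots,D_{MM}B_M)$ has the same linear span as $B$, so it is semistable. Applying Lemma A.2 to it and averaging over $v'$ gives

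$$\frac{x+y}2\ge\frac{k\mu}{1+\mu}.$$

Also $y\le2x$ and $y\le k$. Therefore

$$\frac xk\ge\max\left\{\frac{2\mu}{3(1+\mu)},\ \frac{\mu-1}{\mu+1}\right\}\ge\frac{\mu}{\mu+3},$$

where we use the first term for $\mu\le3$ and the second for $\mu\ge3$.

Define a nonnegative integer variable $\xi'$ by $\mathbb P(\xi'\ge j)=3/((j+2)(j+3))$ for $j\ge1$. Then $\mathbb E\xi'=1$ and $\mathbb E\min\{\xi',\mu\}\le\mu/(\mu+3)$, with equality at integers. The filtration in Lemma A.3 and inequality (8) now give $\mathbb E\operatorname{rank}B(v)\ge\mathbb E\rho_{\xi'}$ for every tuple.

The replacement argument of Appendix A then yields (2) for a code with $l$ beams, with $G(s)$ replaced by $\mathbb E(1+s)^{-\xi'}$. Since $\mathbb E\xi'=1$, this function equals $1-s+o(s)$ as $s\to0$. Choosing $s$ sufficiently small in terms of $\varepsilon$ in (3) proves the theorem. ∎

## References

[1] R. S. Srinivasa, M. A. Davenport and J. Romberg. Trading beams for bandwidth: Imaging with randomized beamforming. arXiv:1902.00075, 2019.

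[2] A. Eftekhari, H. L. Yap, C. J. Rozell and M. B. Wakin. The restricted isometry property for random block diagonal matrices. arXiv:1210.3395, 2012.

[3] R. S. Srinivasa, M. A. Davenport and J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.

[4] C. DeLude, S. Karnik, M. Davenport and J. Romberg. Broadband beamforming via linear embedding. arXiv:2206.07143, 2022.

[5] R. Rajamäki, S. P. Chepuri and V. Koivunen. Hybrid beamforming for active sensing using sparse arrays. arXiv:1912.00551, 2019.

[6] Z. Zhou and W. Dai. Wideband large-array processing and sparse design for angle imaging. arXiv:2608.13005, 2026.

[7] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.

[8] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.* 42, 2013.

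[9] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[10] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.* 52, 2004.

[11] E. Haramaty and A. Shpilka. On the structure of cubic and quartic polynomials. *Proc. STOC*, 2010.

[12] A. Lampert. Slice rank and analytic rank for trilinear forms. arXiv:2404.19704, 2024.

[13] G. Moshkovitz and D. G. Zhu. Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038, 2026.

[14] S. G. Langton. Valuative criteria for families of vector bundles on algebraic varieties. *Ann. of Math.* 101, 1975.

[15] A. D. King. Moduli of representations of finite dimensional algebras. *Quart. J. Math. Oxford* 45, 1994.

[16] G. Harder and M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. *Math. Ann.* 212, 1975.

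[17] N. Alon. Combinatorial Nullstellensatz. *Combin. Probab. Comput.* 8, 1999.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
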